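# Sharp Worst-Case Exponents for Finite Horizon Robustness of Lipschitz Feedback to Near-Brownian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed for Brownian noise is run on a system whose noise is only close to Brownian. Pradhan, Selk and Yüksel proved that the resulting loss vanishes when the noise converges in the rough path topology and all policies share a fixed Lipschitz bound. We find the worst-case exponents in this theorem for the finite horizon cost. We assume a uniformly elliptic $C_b^3$ diffusion coefficient, bounded Lipschitz drift and running cost, and a $C_b^2$ terminal cost. Let the noise be within $\varepsilon$ of Brownian motion, in root mean square, in the $\alpha$-Hölder rough path metric, $1/3<\alpha<1/2$.

First, the cost of a feedback policy of gain $L$ changes by at most $C_\kappa\varepsilon^{1-\kappa}L^{1-2\alpha}$, for every $\kappa>0$. In a smooth three-dimensional example with $L$ large, every causal controller has worst-case regret at least of order $\min(1,\varepsilon L^{1-2\alpha})$ against such policies. The critical growth of the Lipschitz bound is therefore $\varepsilon^{-1/(1-2\alpha)+o(1)}$.

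Second, a relaxed Lipschitz Markov policy guarantees the Brownian optimal value up to $C\varepsilon^{1/(2-2\alpha)}$. For Lipschitz Markov policies of any gain, this order is exact over the class of models, and exact up to a squared logarithm in one fixed model.

## 1 Introduction

An optimal policy for a controlled diffusion is computed as though the disturbance were Brownian. A designer who knows that this is only approximately true needs an estimate of the performance that may be lost. The designer also needs to know how sharply the policy can react to the state before the idealization becomes misleading.

Pradhan, Selk and Yüksel [1] gave a general qualitative answer. They compare
$$dX=b(X,U)\,dt+\sigma(X)\circ dW$$
with the same system driven by a noise that converges to $W$ as a rough path. They show that a near optimal Lipschitz policy for the first system remains near optimal for the second, among policies with a fixed Lipschitz bound. Their proof uses compactness of this policy class. It gives no rate, and it does not let the bound grow as the noise improves. Growth matters, because optimal policies are often discontinuous, and approaching the optimal value then requires larger and larger gains.

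The available tools do not settle these questions, for three reasons.

- **Exponential dependence on the gain.** Gronwall's inequality gives constants that are exponential in the Lipschitz constant of the closed loop drift. The Wong–Zakai estimate of Ling, Riedel and Scheutzow [4, Theorem 3.9] carries the factor $\exp(C\|b\|_{C^1}^2)$, so it allows gains of order $\sqrt{\log n}$ at mesh $1/n$. Galeati and Ling [5] refine the resulting theorem for singular drifts, following the same two-step strategy.

- **Anticipation.** Stability estimates that do not depend on the gain are known for adapted semimartingale perturbations [5]. A noise that is close to $W$ as a rough path need not be adapted to $W$. Ordinary pathwise distances are known to miss such differences of information [10]. The sensitivity results of Jiang and Obłój [11] accordingly use causal couplings.

- **Partial results.** Kushner and Runggaldier [3] proved asymptotic near optimality for wide-band noise. Pradhan and Yüksel [2] proved that Lipschitz policies are near optimal for the Brownian model, without a rate. The path-by-path theory of irregular drifts [6, 7, 8, 9] handles non-adapted solutions, but it concerns a typical path of the noise and not every path near it.

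**Contributions.** Under the assumptions of Section 2, let $\varepsilon$ bound the root mean square $\alpha$-Hölder rough path distance between the noise and $W$. For the finite horizon cost we prove the following in Section 5.

- A policy of gain $L$ has true and idealized costs within $C_\kappa\varepsilon^{1-\kappa}L^{1-2\alpha}$ of each other. A suitable relaxed policy has true cost at most $C\varepsilon^{1/(2-2\alpha)}$ above the idealized optimal value (Theorem 5.1).

- In a fixed smooth model, for large $L$, no causal controller can guarantee regret below a constant multiple of $\min(1,\varepsilon L^{1-2\alpha})$ against policies of gain $L$ (Theorem 5.2). The Lipschitz bound of [1] can thus grow like any power of $1/\varepsilon$ below $1/(1-2\alpha)$, and in general not like that power.

- The order $\varepsilon^{1/(2-2\alpha)}$ cannot be improved uniformly over models by Lipschitz Markov policies, even if they have arbitrary gain and are chosen with knowledge of the law of the noise. One fixed model attains this order up to a squared logarithm (Theorem 5.3).

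The lower bounds are worst-case statements over the rough path ball. They use a noise built for the purpose in Section 4.

The exponents have a simple explanation. A policy of gain $L$ has features of width $1/L$, which Brownian motion crosses in time $L^{-2}$. In that time the perturbation can move the state by $\varepsilon L^{-2\alpha}$, and so change the drift by $\varepsilon L^{1-2\alpha}$. Smoothing an optimal policy to gain $L$ costs $1/L$. The two losses balance at $L=\varepsilon^{-1/(2-2\alpha)}$.

The upper bound uses several known ideas: Zvonkin's transformation [16], Davie's estimate and dyadic expansion [6], averaged vector fields [8], and Shaposhnikov's telescoping along the flow [7]. We combine them so as to allow an arbitrary perturbation of the rough path while keeping the exact power of $L$.

## 2 Description of the Problem

### 2.1 True Model and Idealized Model

The horizon is $[0,1]$, the initial state $x_0\in\mathbb R^d$ is fixed, and the action space $\mathbb U$ is a compact metric space. Fix $\alpha\in(1/3,1/2)$ and put
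$$\gamma=\frac1{2-2\alpha}.$$
We write $Y_{s,t}=Y_t-Y_s$, and $\|\cdot\|_\alpha$ for the Hölder seminorm. Let $\mathbf W=(W,\mathbb W)$ be Brownian motion with its Stratonovich iterated integrals. For an $\alpha$-Hölder geometric rough path $\boldsymbol\xi=(\xi,\xi^{[2]})$, set
$$\rho_\alpha(\boldsymbol\xi,\mathbf W)=\|\xi-W\|_\alpha+\|\xi^{[2]}-\mathbb W\|_{2\alpha}.$$
Let $\mathcal N_\varepsilon$ be the class of random geometric rough paths that are coupled with a Brownian motion so that
$$\mathbb E\,\rho_\alpha(\boldsymbol\xi,\mathbf W)^2\le\varepsilon^2 .$$
As in [1], no adaptedness is required. The true and idealized models are
$$dX=b(X,U)\,dt+\sigma(X)\,d\boldsymbol\xi,\qquad dX=b(X,U)\,dt+\sigma(X)\circ dW .$$

A solution of the first equation is a solution of the rough equation $dX=dA+\sigma(X)d\boldsymbol\xi$, where $A$ is the time integral of the drift. The cross integrals of $A$ and $\xi$ are Riemann–Stieltjes integrals. For well-posedness see [1] and [13, Chapter 12]. Our estimates hold for any measurable solution.

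The running cost is $c$ and the terminal cost is $H$. We assume:

- **(A1)** $\sigma\in C_b^3$, and $a=\frac12\sigma\sigma^{\mathsf T}$ is uniformly positive definite.
- **(A2)** $b$ and $c$ are bounded, jointly continuous, and Lipschitz in $x$ uniformly in the action.
- **(A3)** $H\in C_b^2$.

Since we seek rates, we ask more of $c$ and $H$ than [1], where $c$ is locally Lipschitz and $H$ is bounded and continuous.

### 2.2 Policies and Cost Criterion

The cost is
$$\mathbb E\Big[\int_0^1c(X_t,U_t)\,dt+H(X_1)\Big].$$
We denote it by $\mathcal J^{\xi}$ in the true model and by $\mathcal J$ in the idealized model. The infimum of $\mathcal J$ over all non-anticipative relaxed controls is $\mathcal J^*$.

For a relaxed Markov policy $v:[0,1]\times\mathbb R^d\to\mathcal P(\mathbb U)$, put
$$f_v(t,x)=\int_{\mathbb U}(b,c)(x,\zeta)\,v(t,x)(d\zeta)\in\mathbb R^{d+1}.$$
We call $v$ *Lipschitz* if $f_v$ is Lipschitz in $(t,x)$. Its *gain* is the Lipschitz constant of $f_v$ in $x$. Let $\mathfrak U_L$ be the set of Lipschitz policies of gain at most $L$.

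If $b$ and $c$ are also Lipschitz in the action, as in our examples, a $\mathbb U$-valued policy with Lipschitz constant $M$ has gain at most $C(1+M)$.

### 2.3 Problem Statement

We ask two questions, uniformly over $\boldsymbol\xi\in\mathcal N_\varepsilon$.

- **Regret.** How small can a designer make $\mathcal J^\xi(v)-\inf_{\mathfrak U_L}\mathcal J^\xi$, as a function of $\varepsilon$ and $L$?
- **Guaranteed cost.** How small can a designer make $\mathcal J^\xi(v)-\mathcal J^*$, if the gain of $v$ may be chosen freely?

## 3 Supporting Results

### 3.1 Background

We use three standard results. For $p>d+2$, let
$$|f|_p=\sup_z\|f\|_{L^p([0,1]\times B(z,1))}.$$
Let $\mathcal W_p$ be the space with norm $|u|_p+|\partial_tu|_p+|\nabla u|_p+|\nabla^2u|_p$. By parabolic Sobolev embedding, this norm controls $\|\nabla u\|_\infty$, a modulus of continuity of $\nabla u$, and its $(1-\frac{d+2}p)$-Hölder seminorm in $x$. Itô's formula holds for $u\in\mathcal W_p$ along Itô processes with diffusion coefficient $\sigma(X)$ and bounded drift [15, Section 2.10].

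**(F1) Parabolic regularity** [14, Section 3]. Let $B$ be bounded and measurable, $\lambda\ge0$, and $|f|_p<\infty$. The equation
$$\partial_tu+\operatorname{Tr}(a\nabla^2u)+B\cdot\nabla u-\lambda u+f=0,\qquad u(1,\cdot)=0,$$
has a unique solution in $\mathcal W_p$. It satisfies $\|u\|_{\mathcal W_p}\le C|f|_p$ and $\|\nabla u\|_\infty\le C_\lambda|f|_p$, where $C_\lambda\to0$ as $\lambda\to\infty$.

**(F2) Krylov's estimate with Khasminskii's lemma** [14, Theorem 1.1(i)], [5, Lemma 2.3]. If $dX=B(t,X)dt+\sigma(X)dW$, then $\mathbb E\exp\int_0^1|f(t,X_t)|\,dt$ is bounded in terms of $|f|_p$. In particular, every $L^m$ norm of the integral is at most $C_m|f|_p$.

The constants in (F1) and (F2) depend on the coefficients only through $\|B\|_\infty$, $\|\sigma\|_{C_b^1}$ and the ellipticity constant.

**(F3) Local Lipschitz continuity of the solution map** [12, Theorem 8.5]. Let $\beta\in(1/3,1/2)$. Consider two rough equations on $[0,1]$ with the same $C_b^3$ vector fields and the same initial point. If both drivers have $\beta$-Hölder rough path norm at most $M$, then the $\beta$-Hölder distance of the solutions is at most $C_M$ times the $\rho_\beta$-distance of the drivers. Comparison with the zero driver also bounds each solution.

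### 3.2 Estimates That Are Uniform in the Gain

In Sections 3.2 and 3.3 the accumulated running cost is appended to the state as coordinate $d+1$, and $\sigma$ is extended by a zero row. All coefficients depend only on the first $d$ coordinates, so (F1) and (F2) remain applicable.

Let $F:[0,1]\times\mathbb R^d\to\mathbb R^{d+1}$ be smooth with bounded derivatives. Suppose that, for some $1\le L\le\Lambda$,
$$|F|\le C_0,\qquad|\nabla F|\le C_0L,\qquad|\nabla^2F|\le C_0L\Lambda. \tag{1}$$
Let $\Phi_{s,t}$ be the flow of $dX=F(t,X)dt+\sigma(X)d\mathbf W$. It is a version of the Stratonovich flow [12, Theorem 9.1]. Its Itô drift $B$ satisfies $|B|\le C$ and $|\nabla B|\le CL$. Constants below never depend on $L$, $\Lambda$ or $\varepsilon$.

The first lemma is a version of Davie's estimate [6].

**Lemma 3.1.** *For $\varphi\in C_b^\infty$, an interval $J\subset[s,1]$, any $y$ and any $m\ge1$,*
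$$\Big\|\int_J\nabla\varphi(r,\Phi_{s,r}(y))\,dr\Big\|_{L^m}\le C_m\|\varphi\|_\infty|J|^{1/2}.$$

*Proof.* Suppose first that $J=[0,1]$, and write $X_r=\Phi_{0,r}(y)$. Solve $\partial_tu+\operatorname{Tr}(a\nabla^2u)+\varphi=0$ with $u(1,\cdot)=0$. Differentiate this equation and apply Itô's formula to $\partial_ku$:
$$\int_0^1\partial_k\varphi\,dr=\partial_ku(0,y)+\int_0^1\big[B\cdot\nabla\partial_ku-\operatorname{Tr}(\partial_ka\,\nabla^2u)\big]dr+\int_0^1\nabla\partial_ku\cdot\sigma\,dW .$$
All integrands are evaluated at $(r,X_r)$. Now use (F1), (F2) and the Burkholder–Davis–Gundy inequality.

For $J=[t,t+h]$, condition on the past at time $t$ and apply this case to $h^{-1/2}X_{t+hr}$. Its coefficients obey the same bounds, and the change of variables produces the factor $h^{1/2}$. ∎

**Lemma 3.2.** *For $s\le t$, $m\ge1$, and every cube $\mathsf Q$ of side $1/L$,*
$$\|\Phi_{s,t}(y)-\Phi_{s,t}(y')\|_{L^m}\le C_m|y-y'|,\qquad\|\operatorname{Lip}(\Phi_{s,t}|_{\mathsf Q})\|_{L^m}\le C_m .$$

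*Proof.* The constants will involve only the bounds in (A1). By mollification, and Fatou's lemma along rational points, we may therefore assume $\sigma\in C_b^\infty$.

Solve the equation in (F1) componentwise with $f=B$. Choose $\lambda$, independently of $L$, so that $|\nabla u|\le1/2$. Each $\partial_ku$ solves the same equation with source $\partial_kB+\partial_kB\cdot\nabla u+\operatorname{Tr}(\partial_ka\nabla^2u)$. Hence, for every $p>d+2$,
$$|\nabla^2u|_p\le C,\qquad\|\nabla^2u\|_\infty+|\nabla^3u|_p\le CL .$$

Put $X_t=\Phi_{s,t}(y)$ and $Y_t=X_t+u(t,X_t)$. Then
$$dY=\lambda u(t,X)\,dt+\Sigma(t,X)\,dW,\qquad\Sigma=(I+\nabla u)\sigma .$$
Let $G_t=C(1+|\nabla^2u(t,X_t)|)$ with $C$ large. Suppose a process $Z$ has a deterministic initial value, and its drift and diffusion coefficients are bounded by $G_t|Z_t|+\phi_t$. Itô's formula and Young's inequality give
$$\mathbb E\big[e^{-C_m\int_s^tG^2}|Z_t|^{2m}\big]\le|Z_s|^{2m}+C_m\mathbb E\int_s^t\phi^{2m}.$$
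By Cauchy–Schwarz and (F2),
$$\|Z_t\|_{L^m}\le C_m\Big(|Z_s|+\Big(\mathbb E\int_s^t\phi^{2m}\Big)^{1/(2m)}\Big). \tag{2}$$

Let primes denote derivatives in $y$. Since $Y'=(I+\nabla u)X'$, we can apply (2) to $Y'$ with $\phi=0$. This gives $\|X'_t\|_{L^m}\le C_m$, and hence the first claim.

Next, $Y''=(I+\nabla u)X''+\nabla^2u(X',X')$, so $|X''|\le2|Y''|+CL|X'|^2$. Differentiating the equation for $Y$ twice shows that (2) applies to $Y''$ with
$$|Y''_s|\le CL,\qquad\phi=C\big(LG+|\nabla^3u(\cdot,X)|\big)|X'|^2 .$$
By Cauchy–Schwarz and (F2), $\|X''_t\|_{L^m}\le C_mL$.

For $m>d+1$, Sobolev's inequality bounds $\sup_{\mathsf Q}|X'_t|^m$ by a constant times the average over $\mathsf Q$ of $|X_t'|^m+L^{-m}|X_t''|^m$. This proves the second claim. ∎

### 3.3 Stability under a Perturbation of the Rough Path

**Proposition 3.3.** *Assume (A1) and (1). Let $R\ge1$ and $\kappa>0$, and suppose that*
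$$\Lambda\le L^R,\qquad L^{-R}\le\varepsilon\le L^{-(1-2\alpha)} .$$
*Let $\boldsymbol\xi\in\mathcal N_\varepsilon$, and let $X^\xi$ solve*
$$dX^\xi=\big(F(t,X^\xi)+\Theta_t\big)dt+\sigma(X^\xi)\,d\boldsymbol\xi$$
*from a deterministic point, where $\Theta$ is measurable and $|\Theta_t|\le C_0\varepsilon L^{1-2\alpha}$. Put $X_t=\Phi_{0,t}(X_0^\xi)$. Then*
$$\mathbb E\big[1\wedge|X_1^\xi-X_1|\big]\le C\varepsilon L^{1-2\alpha}\Lambda^\kappa .$$
*If $\Lambda=L$ and $\varepsilon L^{2-2\alpha}\le1$, the factor $\Lambda^\kappa$ can be omitted. The constant depends only on $d,\alpha,C_0,R,\kappa$ and the bounds in (A1).*

*Proof.* We may assume that $L$ is large, since otherwise $\varepsilon$ is bounded below. Fix $\nu>0$ with
$$15\nu\le\min(1,\kappa),\qquad(R+10)\nu<\tfrac12-\alpha .$$
Set
$$\beta=\tfrac12-\nu,\quad\vartheta=\tfrac12+2\nu,\quad\Lambda_*=(\Lambda/L)^\nu,\quad N=\lceil L^{1-2\alpha}\rceil,\quad\Delta=1/N .$$
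Write $t_j=j\Delta$, $I_j=[t_j,t_{j+1}]$, $\rho=\rho_\alpha(\boldsymbol\xi,\mathbf W)$ and $\delta_j=X^\xi_{t_j}-X_{t_j}$. The letters $J,J'$ denote $I_j$ or intervals obtained from it by repeated bisection.

*Step 1: bounds valid at all starting points.* The point $X^\xi_{t_j}$ may depend on the future of $W$. We therefore introduce the suprema
$$K_J=\sup_{y,z}\frac{\big|\int_J\nabla F(r,\Phi_{t_j,r}(y)+z)\,dr\big|}{(1+L|y-X_{t_j}|+L|z|)^\nu},$$
$$Q_{j,k}=\sup_{y\ne y'}\frac{|\Phi_{t_j,t_k}(y)-\Phi_{t_j,t_k}(y')|}{|y-y'|\,(1+L|y-X_{t_j}|+L|y'-X_{t_j}|)^\nu}.$$
We claim that, for all $m$,
$$\|Q_{j,k}\|_{L^m}\le C_m,\qquad\|K_J\|_{L^m}\le C_m\Lambda_*\,\omega(|J|), \tag{3}$$
where $\omega(h)=\min(Lh,\sqrt h)(1+L\sqrt h)^\nu$.

The flow after $t_j$ is independent of $X_{t_j}$, so we may treat $X_{t_j}$ as fixed. It suffices to take $\nu m>2d+2$. For $Q_{j,k}$, tile the space by cubes of side $1/L$ and sum the $m$-th powers of the bounds in Lemma 3.2. The weights $(1+|n|)^{-\nu m}$, $n\in\mathbb Z^{d+1}$, are summable.

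For $K_J$, write $h=|J|$ and call the integral $\mathcal A(y,z)$. By (1) and Lemma 3.1,
$$\|\mathcal A(y,z)\|_{L^m}\le C_m\min(Lh,\sqrt h).$$
By (1) and Lemma 3.2, $\mathcal A$ is Lipschitz as a map into $L^m$, with constant $C_mL\Lambda h$. Put
$$l=\frac{\min(Lh,\sqrt h)}{L\Lambda h}\le\frac1L .$$
By Kolmogorov's criterion, the supremum of $|\mathcal A|$ over any cube of side $l$ has $L^m$ norm at most $C_m\min(Lh,\sqrt h)$. We sum over a tiling by such cubes and use
$$\sum_{n\in\mathbb Z^{2d+2}}(1+Ll|n|)^{-\nu m}\le C(Ll)^{-2d-2}\le C(Ll)^{-\nu m}.$$
Since $(Ll)^{-1}=(\Lambda/L)\max(1,L\sqrt h)$, this proves (3).

*Step 2: summation over time scales.* Define
$$\Xi_j=\sup_{J\subset I_j}\Big(\frac\Delta{|J|}\Big)^{\vartheta}\sum_{J'\subset J}K_{J'}|J'|^\alpha,$$
$$\Upsilon_j=\sup_{J\subset I_j}\Big(\frac\Delta{|J|}\Big)^{\vartheta}\Big[K_J+\sum_{J'\subset J}K_{J'}\Big(\frac{|J'|}\Delta\Big)^\beta\Big].$$
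There are $|J|/h$ intervals $J'\subset J$ of length $h$. The sum of $\omega(h)h^{\alpha-1}$ over these lengths is at most $CL^{1-2\alpha}$, because its terms decay geometrically on both sides of $h=L^{-2}$. So the expression under the supremum in $\Xi_j$ has $L^m$ norm at most
$$C_m\Lambda_*(|J|/\Delta)^{1-\vartheta}\le C_m\Lambda_*(|J|/\Delta)^\nu .$$

For $\Upsilon_j$ use $\omega(h)\le2L^{7\nu}h^{1/2+3\nu}$. The intervals of length $h$ contribute at most $C_m\Lambda_*L^{7\nu}|J|h^{2\nu}\Delta^{-\beta}$ to the $L^m$ norm of the sum. The bracket therefore has norm at most $C_m\Lambda_*L^{7\nu}|J|^{1/2+3\nu}$. So the expression under the supremum has norm at most
$$C_m\Lambda_*L^{7\nu}\Delta^{1/2}(|J|/\Delta)^\nu .$$

Since $\sum_{J\subset I_j}(|J|/\Delta)^{\nu m}<\infty$ for $\nu m>1$, we conclude that
$$\|\Xi_j\|_{L^m}\le C_m\Lambda_*,\qquad\|\Upsilon_j\|_{L^m}\le C_mL^{(R+7)\nu-(1/2-\alpha)}. \tag{4}$$

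Let $\mathcal G$ be the event
$$\rho\le1,\qquad\Delta^\beta\|W\|_\beta+\Delta^{2\beta}\|\mathbb W\|_{2\beta}\le1,\qquad\max_j\Upsilon_j\le L^{-3\nu}.$$
By (4), the choice of $\nu$, and Markov's inequality with a large exponent,
$$\mathbb P(\mathcal G^c)\le\varepsilon^2+CL^{-R}\le C\varepsilon .$$

*Step 3: the error on one interval.* Work on $\mathcal G$ and on $I_j$. We use the rescaled seminorms
$$[Y]_\theta=\sup_{s<t}\frac{|Y_{s,t}|}{((t-s)/\Delta)^{\theta}}.$$
Put
$$P_t=\Phi_{t_j,t}(X^\xi_{t_j}),\qquad A_t=\int_{t_j}^t\big(F(r,X_r^\xi)+\Theta_r\big)dr,\qquad\tilde A_t=\int_{t_j}^tF(r,P_r)\,dr .$$
Let $Z$ solve $dZ=dA+\sigma(Z)d\mathbf W$ from $X^\xi_{t_j}$. Thus $X^\xi$, $Z$ and $P$ solve the same equation, with drivers $(A,\boldsymbol\xi)$, $(A,\mathbf W)$ and $(\tilde A,\mathbf W)$.

Rescale $I_j$ to $[0,1]$. The first two drivers then have bounded $\alpha$-Hölder rough path norms, and their $\rho_\alpha$-distance is at most $C\rho\Delta^\alpha$. The last two have bounded $\beta$-Hölder norms. Since $\vartheta+\beta>1$, Young's estimate bounds their $\rho_\beta$-distance by $C\mathfrak a$, where
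$$\mathfrak a=[A-\tilde A]_\vartheta<\infty .$$
Two applications of (F3) show that $D=X^\xi-P$ satisfies
$$D_{t_j}=0,\qquad|D_{s,t}|\le C\rho(t-s)^\alpha+C\mathfrak a\,((t-s)/\Delta)^\beta. \tag{5}$$

By (F3) again, each of $X^\xi$, $P$ and $X$ moves by at most $C$ on $I_j$. Hence $|\delta_j|\le CN$. With $\bar D_j=\sup_{I_j}|D|$, it follows that
$$w_j:=1+L|\delta_j|+L\bar D_j\le CL^2 .$$
For $|z|,|z'|\le\bar D_j$, the definition of $K_{J'}$ gives
$$\Big|\int_{J'}\big[F(r,P_r+z)-F(r,P_r+z')\big]dr\Big|\le K_{J'}w_j^\nu|z-z'|. \tag{6}$$

Consider $\int_J[F(r,P_r+D_r)-F(r,P_r)]\,dr$. Bisect $J$ repeatedly, and at each stage freeze $D$ at the left endpoint of each piece. The resulting integrals converge to the original one. Bound the initial approximation, and each difference of successive approximations, by (5) and (6). The integral is then at most
$$Cw_j^\nu\Big[K_J(\rho+\mathfrak a)+\sum_{J'\subset J}K_{J'}\big(\rho|J'|^\alpha+\mathfrak a(|J'|/\Delta)^\beta\big)\Big]$$
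in absolute value. Also $\int_J|\Theta|\le C_0\varepsilon|J|/\Delta$. A Hölder seminorm of a continuous path is controlled by its dyadic increments, so
$$\mathfrak a\le Cw_j^\nu\big[(\rho+\mathfrak a)\Upsilon_j+\rho\,\Xi_j\big]+C\varepsilon .$$

On $\mathcal G$ we have $Cw_j^\nu\Upsilon_j\le CL^{-\nu}\le1/2$. Absorbing $\mathfrak a$ and using (5), we obtain
$$\bar D_j\le S_jw_j^\nu,\qquad S_j:=C(\varepsilon+\rho)(1+\Xi_j). \tag{7}$$
In particular $w_j\le(1+L|\delta_j|+LS_j)w_j^\nu$, and so
$$w_j\le(1+L|\delta_j|+LS_j)^2. \tag{8}$$

*Step 4: propagation along the flow.* By the flow property,
$$\delta_k=\sum_{j<k}\Big[\Phi_{t_{j+1},t_k}\big(X^\xi_{t_{j+1}}\big)-\Phi_{t_{j+1},t_k}\big(\Phi_{t_j,t_{j+1}}(X^\xi_{t_j})\big)\Big].$$
The two arguments in the $j$-th term differ by at most $\bar D_j$. Both lie within $|\delta_{j+1}|+\bar D_j$ of $X_{t_{j+1}}$. By (7) and (8), on $\mathcal G$,
$$|\delta_k|\le C\sum_{j<k}Q_{j+1,k}\,S_j\,\big(1+L|\delta_j|+L|\delta_{j+1}|+LS_j\big)^{5\nu}.$$

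Let $\mathfrak d=\max_k\mathbb E[|\delta_k|\mathbf 1_{\mathcal G}]$, which is at most $CN$. By (3), (4) and $\|\rho\|_{L^2}\le\varepsilon$, both $S_j$ and $Q_{j+1,k}S_j$ have $L^{3/2}$ norm at most $C\varepsilon\Lambda_*$. Since $15\nu\le1$, the inequalities of Hölder and Jensen give
$$\mathfrak d\le CN\varepsilon\Lambda_*\,(1+L\mathfrak d+L\varepsilon\Lambda_*)^{5\nu}. \tag{9}$$

The bracket is at most $CL^2\Lambda_*$, so $\mathfrak d\le CN\varepsilon\Lambda^{12\nu}$.

If $\Lambda=L$ and $\varepsilon L^{2-2\alpha}\le1$, then (9) gives $L\mathfrak d\le C(1+L\mathfrak d)^{5\nu}$. Hence $L\mathfrak d\le C$, and (9) now gives $\mathfrak d\le CN\varepsilon$.

Adding $\mathbb P(\mathcal G^c)$ proves both claims. ∎

### 3.4 Smoothing an Optimal Policy

**Lemma 3.4.** *Assume (A1)–(A3), and let $0<\eta\le1$. There is $v\in\mathfrak U_{C/\eta}$ with $\mathcal J(v)\le\mathcal J^*+C\eta$. Moreover, $|f_v-F|\le C\eta$ for some $F\in C_b^\infty$ that satisfies (1) with $\Lambda=L=1/\eta$ and $C_0$ independent of $\eta$.*

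*Proof.* Let $\hat b$ be the Itô drift of the idealized model. The HJB equation
$$\partial_tV+\operatorname{Tr}(a\nabla^2V)+\min_\zeta\big[\hat b(x,\zeta)\cdot\nabla V+c(x,\zeta)\big]=0,\qquad V(1,\cdot)=H,$$
has a solution in $\mathcal W_p$, with norm bounded in terms of the data. Indeed, write $V=H+e^{\lambda(1-t)}u$. The minimum is Lipschitz in $\nabla V$, so for large $\lambda$ (F1) gives a contraction for $\nabla u$ in the supremum norm.

Let $\mathfrak g(t,x,\zeta)\ge0$ be the bracket minus its minimum, and let $v^*$ be a measurable minimizer. Itô's formula gives $\mathcal J^*=V(0,x_0)$ and
$$\mathcal J(v)-\mathcal J^*=\mathbb E\int_0^1\!\!\int_{\mathbb U}\mathfrak g(t,X_t,\zeta)\,v(t,X_t)(d\zeta)\,dt. \tag{10}$$

Extend $V$ and $v^*$ to be constant in time outside $[0,1]$. Choose $\eta'>0$ so that $\nabla V$ changes by at most $\eta$ over a time $\eta'$. Let $(S,Z)$ have a smooth density supported in the unit ball of $\mathbb R\times\mathbb R^d$. Define $v(t,x)$ as the law of $v^*(t-\eta'S,x-\eta Z)$, and put
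$$F(t,x)=\mathbb E\,(b,c)\big(x-\eta Z,\,v^*(t-\eta'S,x-\eta Z)\big).$$
The claims about the gain and about $F$ follow from (A2) by differentiating the kernel.

Since $\mathfrak g(t',x',v^*(t',x'))=0$, for $|s|,|z|\le1$ we have
$$\mathfrak g\big(t,x,v^*(t-\eta's,x-\eta z)\big)\le C\eta+C|\nabla V(t,x)-\nabla V(t,x-\eta z)| .$$
The right side has $|\cdot|_p$ norm at most $C\eta(1+|\nabla^2V|_p)$. Now apply (F2) in (10). ∎

## 4 Near-Brownian Noise Processes That Resonate with a Feedback Policy

### 4.1 A Test Model

Take $d=3$, $x_0=0$, $\mathbb U=[-1,1]$, $\sigma=I$, and
$$b(x,\zeta)=(0,\zeta,0),\qquad H(x)=\tanh x_2\,\sin x_3,$$
$$c(x,\zeta)=2-\zeta\,\partial_2H(x)-\tfrac12\operatorname{Tr}\nabla^2H(x)+g(x_1,\zeta). \tag{11}$$
The *penalty* $g\ge0$ is bounded and Lipschitz, with $\min_\zeta g(x_1,\zeta)=0$ for every $x_1$. Assumptions (A1)–(A3) hold, and $c\ge0$.

By Itô's formula, the realized cost of an adapted control in the idealized model is
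$$2+\int_0^1\nabla H(X_t)\cdot dW_t+\int_0^1g(X_t^1,U_t)\,dt. \tag{12}$$
Thus $\mathcal J^*=2$. Since $H$ does not depend on $x_1$, formula (12) remains true when an adapted Lipschitz path is added to $W^1$.

By a *causal controller* for this model we mean a relaxed control that is a progressively measurable function of the noise path and of an independent random variable. Lipschitz Markov policies are a special case.

### 4.2 The Noise

Let $\eta=2^{-j}$ with $j\ge1$, let $0<\mu\le1$, and let $I\subset[0,1]$ be an interval with $|I|\ge2\eta$. Put
$$h=\eta^2,\qquad t_i=ih,\qquad E_i=\{W^1_{t_i}\in I\},\qquad\tau(t)=\operatorname{dist}(t,h\mathbb Z).$$
Define
$$e_t=\frac\mu\eta\,\tau(t)\cos\Big(\frac{W^1_{t_i}}\eta\Big)\mathbf 1_{E_i},\qquad t\in[t_i,t_{i+1}].$$
This adapted path vanishes on the grid, and satisfies $|e|\le\mu\eta/2$ and $|\dot e|\le\mu/\eta$. It pushes the first coordinate briefly towards the maxima of $\sin(x_1/\eta)$.

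Whether the push is applied will be correlated with the future of $W^3$. Let $M=\frac12\sin W^3_1$. Using an additional independent uniform variable, choose $\theta^\pm\in\{0,1\}$ with
$$\mathbb P(\theta^\pm=1\mid W)=\frac{1\pm M}2 .$$
Set
$$\xi^\pm=W+\theta^\pm(e,0,0).$$
Its lift $\boldsymbol\xi^\pm$ is the translation of $\mathbf W$ by this Lipschitz path, and is geometric.

**Lemma 4.1.** *There is $C_1=C_1(\alpha)$ such that $\|\rho_\alpha(\boldsymbol\xi^\pm,\mathbf W)\|_{L^2}\le C_1\mu\eta^{1-2\alpha}$.*

*Proof.* The bounds on $e$ and $\dot e$ give $\|e\|_\alpha\le\mu\eta^{1-2\alpha}$. The second level changes by terms of the form
$$\tfrac12e_{s,t}^2,\qquad\int_s^te_{s,r}\,dW_r,\qquad\int_s^tW_{s,r}\,de_r .$$
The two integrals add up to $e_{s,t}W_{s,t}$, so it is enough to estimate one of them.

If $t-s\le h$, then
$$\Big|\int_s^tW_{s,r}\,de_r\Big|\le\|W\|_\alpha\frac\mu\eta(t-s)^{1+\alpha}\le\|W\|_\alpha\,\mu\eta^{1-2\alpha}(t-s)^{2\alpha}.$$

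If $t-s>h$, use the Itô integral $T=\int_0^\cdot e\,dW$. The Burkholder–Davis–Gundy inequality and Kolmogorov's criterion give $\big\|\|T\|_\alpha\big\|_{L^2}\le C\mu\eta$. Moreover,
$$\Big|\int_s^te_{s,r}\,dW_r\Big|=|T_{s,t}-e_sW_{s,t}|\le\big(\|T\|_\alpha+\mu\eta\|W\|_\alpha\big)\eta^{-2\alpha}(t-s)^{2\alpha}.$$
The lemma follows. ∎

For a causal controller $\pi$, let $X^{(0)}$ and $X^{(1)}$ be the states under the adapted noises $W$ and $W+(e,0,0)$. Let $G^{(0)}$ and $G^{(1)}$ be the corresponding penalty integrals in (12). Define
$$\ell(t,x)=\tfrac12\exp\big(-\tfrac{1-t}2\big)\tanh x_2\,\cos^2x_3,$$
$$\Gamma(\pi)=\mathbb E\int_0^1\big[\ell(t,X_t^{(1)})-\ell(t,X_t^{(0)})\big]dt .$$

**Lemma 4.2.** *For every causal controller,*
$$\mathcal J^{\xi^\pm}(\pi)=2\pm\tfrac12\Gamma(\pi)+\mathbb E\Big[\frac{1\pm M}2G^{(1)}+\frac{1\mp M}2G^{(0)}\Big]. \tag{13}$$

*Proof.* Average (12) over $\theta^\pm$, given $W$ and the controller's randomization. We have
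$$M=\int_0^1\tfrac12\exp\big(-\tfrac{1-t}2\big)\cos W_t^3\,dW_t^3 .$$
So the Itô isometry gives, for $i=0,1$,
$$\mathbb E\Big[M\int_0^1\nabla H(X_t^{(i)})\cdot dW_t\Big]=\mathbb E\int_0^1\ell(t,X^{(i)}_t)\,dt .$$
The stochastic integrals themselves have mean zero, and (13) follows. ∎

### 4.3 The Response of a Markov Policy

Let $v$ be a Lipschitz Markov policy, with mean action $\bar v(t,x)=\int\zeta\,v(t,x)(d\zeta)$. Write
$$\bar v=s_\eta+\tilde v,\qquad s_\eta(x)=\sin(x_1/\eta),$$
and put
$$\mathcal R=\sum_i\int_{t_i}^{t_{i+1}}\mathbb E\big[\mathbf 1_{E_i}\,\tilde v(t,X^{(1)}_t)^2\big]dt .$$

**Proposition 4.3.** *There are absolute constants $c_1,C_2,\eta_0,\mu_0>0$ such that the following holds for $\eta\le\eta_0$ and $\mu\le\mu_0$, whatever the gain of $v$.*

*(a) If $\tilde v=0$, then $\Gamma(v)\ge c_1\mu|I|$.*

*(b) If $\mu=\eta$, then $\Gamma(v)\ge c_1\eta|I|-C_2\eta^{3/2}|I|-C_2\eta\sqrt{|I|\mathcal R}$.*

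*Proof. Step 1: a formula for $\Gamma$.* Let $\psi$ solve
$$\partial_t\psi+\tfrac12\operatorname{Tr}\nabla^2\psi+\bar v\,\partial_2\psi+\ell=0,\qquad\psi(1,\cdot)=0,$$
and put $q=\partial_2\psi$. Since $|\bar v|\le1$, (F1) with $p=20$ gives
$$|q|\le C,\qquad|q(t,x)-q(t,y)|\le C|x-y|^{3/4}, \tag{14}$$
with an absolute constant.

Write $X=X^{(1)}$ and $Y=X-(e,0,0)=(W^1,X^2,W^3)$. The function $\ell$ does not depend on $x_1$, and $\psi(0,0)=\mathbb E\int_0^1\ell(t,X_t^{(0)})dt$. So Itô's formula for $\psi(t,Y_t)$ gives
$$\Gamma(v)=\mathbb E\int_0^1\big[\bar v(t,X_t)-\bar v(t,Y_t)\big]q(t,Y_t)\,dt. \tag{15}$$
We split this as $\Gamma_s+\tilde\Gamma$, according to $\bar v=s_\eta+\tilde v$.

Since $\mathbb P(E_i)\le|I|/\sqrt{t_i}$ for $i\ge1$, we also have
$$\sum_ih\,\mathbb P(E_i)\le C|I|. \tag{16}$$

*Step 2: positivity of $q$.* The value $\psi(t,x)$ is the expected integral of $\ell$ along the idealized state started from $x$ at time $t$. Changing $x_2$ affects only the second coordinate of that state. By scalar comparison, it does so monotonically. As $\ell$ is nondecreasing in $x_2$, we get $q\ge0$.

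At a time $r\ge t$, the second coordinate is at least $1+W^2_{t,r}$ if $x_2=2$, and at most $-1+W^2_{t,r}$ if $x_2=-2$. Also,
$$\mathbb E\cos^2(x_3+W^3_{t,r})\ge\tfrac12\big(1-\exp(-2(r-t))\big).$$
Since $W^2$ and $W^3$ are independent, there is an absolute $c'>0$ such that
$$\int_{-2}^2q(t,x_1,x_2,x_3)\,dx_2\ge c'\qquad\text{for all }t\le\tfrac12\text{ and all }x_1,x_3. \tag{17}$$

Condition on the whole paths $W^1$ and $W^3$. Then $X^2$ is a Brownian motion with drift bounded by $1$. For bounded $\varphi\ge0$, Girsanov's theorem and Cauchy–Schwarz give, under this conditional law,
$$\big(\mathbb E\,\varphi(W^2_{t_i})\big)^2\le3\|\varphi\|_\infty\,\mathbb E\,\varphi(X^2_{t_i}).$$
Take $\varphi=q(t,W^1_{t_i},\cdot,W^3_{t_i})$. By (14) and (17), there is an absolute $c''>0$ with
$$\mathbb E\big[q(t,Y_{t_i})\mid W^1,W^3\big]\ge c''\qquad\text{for }\tfrac14\le t_i\le t\le\tfrac12. \tag{18}$$

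*Step 3: the resonant term.* For $t\in[t_i,t_{i+1}]$, Taylor's formula gives
$$s_\eta(X_t)-s_\eta(Y_t)=\mathbf 1_{E_i}\Big[\mu\frac{\tau(t)}h\cos\frac{W^1_{t_i}}\eta\,\cos\frac{W^1_t}\eta+O(\mu^2)\Big].$$
Let $(\mathcal F_t)$ be the filtration of $W$. By (14),
$$\mathbb E\big[|q(t,Y_t)-q(t,Y_{t_i})|\;\big|\;\mathcal F_{t_i}\big]\le C\eta^{3/4}.$$
Moreover,
$$\mathbb E\big[\cos(W^1_t/\eta)\mid\mathcal F_{t_i}\big]=\exp\big(-\tfrac{t-t_i}{2h}\big)\cos(W^1_{t_i}/\eta).$$
The contribution of time $t$ to $\Gamma_s$ is therefore at least
$$\frac{\mu\tau(t)}{2h}\,\mathbb E\Big[\mathbf 1_{E_i}\cos^2\Big(\frac{W^1_{t_i}}\eta\Big)q(t,Y_{t_i})\Big]-C\mu(\mu+\eta^{3/4})\,\mathbb P(E_i).$$

The expectation is always nonnegative. For $1/4\le t_i\le t\le1/2$ it is at least a constant times $|I|$. This follows from (18) and
$$\int_I\cos^2(x/\eta)\,dx\ge\frac{|I|-\eta}2\ge\frac{|I|}4 .$$
The average of $\tau/h$ over a grid interval is $1/4$. Integrating in $t$ and using (16), we obtain $\Gamma_s\ge c_1\mu|I|$ once $\mu_0$ and $\eta_0$ are small. This proves (a).

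*Step 4: the remaining term.* Let $\mu=\eta$, so that $|\dot e|\le1$ and $|e|\le\eta^2$. By (14), for $t\in[t_i,t_{i+1}]$ the integrand of $\tilde\Gamma$ equals
$$\mathbf 1_{E_i}\big[(\tilde vq)(t,X_t)-(\tilde vq)(t,Y_t)+O(\eta^{3/2})\big].$$

Given $\mathcal F_{t_i}$, the path $e$ on this interval is known, and $X_{t_i}=Y_{t_i}$. The processes $X$ and $Y$ solve equations with unit diffusion and with drifts
$$\big(\dot e_r,\ \bar v(r,x),\ 0\big)\qquad\text{and}\qquad\big(0,\ \bar v(r,x+(e_r,0,0)),\ 0\big).$$
These drifts differ by at most $\sqrt5$. By Girsanov's theorem, the conditional law of $Y$ on the interval has a density $\mathcal Z$ with respect to that of $X$, and
$$\mathbb E\big[(\mathcal Z(X)-1)^2\mid\mathcal F_{t_i}\big]\le\exp(5h)-1\le C\eta^2 .$$
By Cauchy–Schwarz and (14),
$$\Big|\mathbb E\,\mathbf 1_{E_i}\big[(\tilde vq)(t,X_t)-(\tilde vq)(t,Y_t)\big]\Big|\le C\eta\,\mathbb P(E_i)^{1/2}\,\mathbb E\big[\mathbf 1_{E_i}\tilde v(t,X_t)^2\big]^{1/2}.$$
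Integrate in $t$, and apply Cauchy–Schwarz and (16). This gives
$$|\tilde\Gamma|\le C_2\eta^{3/2}|I|+C_2\eta\sqrt{|I|\mathcal R},$$
which together with Step 3 proves (b). ∎

## 5 Main Results

### 5.1 Robustness Theorem with Rates

**Theorem 5.1.** *Assume (A1)–(A3), and let $0<\varepsilon\le1$.*

*(a) For every $\kappa>0$, $L\ge1$, $v\in\mathfrak U_L$ and $\boldsymbol\xi\in\mathcal N_\varepsilon$,*
$$|\mathcal J^\xi(v)-\mathcal J(v)|\le C_\kappa\,\varepsilon^{1-\kappa}L^{1-2\alpha}.$$
*Consequently, if $v$ is $\delta$-optimal within $\mathfrak U_L$ for the idealized model, then*
$$\mathcal J^\xi(v)\le\inf_{\mathfrak U_L}\mathcal J^\xi+\delta+2C_\kappa\,\varepsilon^{1-\kappa}L^{1-2\alpha}.$$

*(b) There is a relaxed Lipschitz Markov policy $v_\varepsilon$, of gain at most $C\varepsilon^{-\gamma}$, such that*
$$\mathcal J^\xi(v_\varepsilon)\le\mathcal J^*+C\varepsilon^\gamma\qquad\text{for all }\boldsymbol\xi\in\mathcal N_\varepsilon .$$

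*The constants depend only on $d$, $\alpha$, the bounds in (A1)–(A3), and, in (a), on $\kappa$.*

*Proof.* The realized cost is $H$ of the terminal state plus the appended coordinate, which is bounded. So Proposition 3.3 controls differences of expected costs. We apply it twice, with the drivers $\boldsymbol\xi$ and $\mathbf W$. In each case $\Theta$ is $f_v-F$ evaluated along the solution.

(a) Costs are bounded, so we may assume $\varepsilon L^{1-2\alpha}\le1$. For a small $\kappa'\in(0,1)$, put
$$L'=\max(L,\varepsilon^{-\kappa'}),\qquad\Lambda=L'/\varepsilon .$$
Mollify $f_v$ at scale $1/\Lambda$ in $x$ and at a sufficiently fine scale in $t$. The result $F$ satisfies (1) with $L'$ and $\Lambda$, and $|F-f_v|\le2\varepsilon$.

Proposition 3.3 applies with $R=1+1/\kappa'$. It bounds the cost difference by $C\varepsilon(L')^{1-2\alpha}\Lambda^{\kappa'}$. Now $L'\le L\varepsilon^{-\kappa'}$ and $\Lambda\le\varepsilon^{-1-1/(1-2\alpha)}$. The first claim follows by taking $\kappa'$ small. The second follows by applying the first to $v$ and to each competitor.

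(b) Take the policy of Lemma 3.4 with $\eta=\varepsilon^\gamma$. For $L=1/\eta$ we have $\varepsilon L^{2-2\alpha}=1$ and $\varepsilon L^{1-2\alpha}=\eta$. The second assertion of Proposition 3.3, with $R=2$, gives $|\mathcal J^\xi(v_\varepsilon)-\mathcal J(v_\varepsilon)|\le C\eta$. Lemma 3.4 gives $\mathcal J(v_\varepsilon)\le\mathcal J^*+C\eta$. ∎

### 5.2 A Lower Bound on the Regret of Every Causal Controller

**Theorem 5.2.** *Consider the smooth model (11) with $g=0$. There are $c_2,L_0>0$ with the following property. For all $0<\varepsilon\le1$ and $L\ge L_0$ there are two noises $\boldsymbol\xi^\pm\in\mathcal N_\varepsilon$ such that*
$$\inf_{\mathfrak U_L}\mathcal J^{\xi^-}\le\mathcal J^*-2c_2\min(1,\varepsilon L^{1-2\alpha}), \tag{19}$$
*and every causal controller $\pi$ satisfies*
$$\max_\pm\Big[\mathcal J^{\xi^\pm}(\pi)-\inf_{\mathfrak U_L}\mathcal J^{\xi^\pm}\Big]\ge c_2\min(1,\varepsilon L^{1-2\alpha}).$$

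*Proof.* The stationary policy $\zeta=\sin(x_1/\eta)$ has gain at most $C_3/\eta$, for an absolute constant $C_3$. Take the smallest $\eta=2^{-j}$ with $C_3/\eta\le L$. For $L_0$ large, $\eta\le\min(\eta_0,1/6)$. Choose
$$I=[\tfrac13,\tfrac23],\qquad\mu=\min\big(\mu_0,\ \varepsilon\eta^{2\alpha-1}/C_1\big).$$
Then $\boldsymbol\xi^\pm\in\mathcal N_\varepsilon$ by Lemma 4.1. By (13) and Proposition 4.3(a), this policy costs at most $2-c_1\mu/6$ under $\xi^-$. Since $\eta$ is comparable to $1/L$, this proves (19).

The policy $\zeta=0$ belongs to $\mathfrak U_L$ and has $\Gamma=0$. Hence $\inf_{\mathfrak U_L}\mathcal J^{\xi^+}\le2$. On the other hand, (13) gives $\mathcal J^{\xi^+}(\pi)+\mathcal J^{\xi^-}(\pi)=4$ for every $\pi$. The two regrets therefore add up to at least $2c_2\min(1,\varepsilon L^{1-2\alpha})$. ∎

Take $L=\varepsilon^{-r}$ with $r>0$. If $r<1/(1-2\alpha)$, Theorem 5.1(a) extends the finite horizon conclusion of [1] to the growing class $\mathfrak U_L$.

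If $r\ge1/(1-2\alpha)$, that conclusion fails in the model above. Every fixed Lipschitz policy is optimal for the idealized model, and its true cost tends to $\mathcal J^*$ by Theorem 5.1(a). Yet by (19) it is beaten by a fixed amount, and the competitor is smooth, stationary and $\mathbb U$-valued.

All these noises can be built on one Brownian motion. Along any sequence with $\sum\varepsilon_n^2<\infty$ they converge almost surely in the rough path topology, as required in [1].

### 5.3 A Lower Bound on the Cost of Every Lipschitz Markov Policy

**Theorem 5.3.** *There are $c_3,\varepsilon_0>0$ such that the following holds for the model (11).*

*(a) For each $\varepsilon\le\varepsilon_0$ there are a penalty $g$, with supremum and Lipschitz constant bounded independently of $\varepsilon$, and a noise $\boldsymbol\xi\in\mathcal N_\varepsilon$, such that*
$$\mathcal J^\xi(v)\ge\mathcal J^*+c_3\,\varepsilon^\gamma\qquad\text{for every Lipschitz Markov policy }v .$$

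*(b) There is one bounded Lipschitz penalty $g$ such that, for each $\varepsilon\le\varepsilon_0$, some $\boldsymbol\xi\in\mathcal N_\varepsilon$ satisfies*
$$\mathcal J^\xi(v)\ge\mathcal J^*+\frac{c_3\,\varepsilon^\gamma}{\log^2(1/\varepsilon)}\qquad\text{for every Lipschitz Markov policy }v .$$

*Proof.* Let $\eta=2^{-j}$ be the largest such number with $C_1\eta^{2-2\alpha}\le\varepsilon$. Then $\eta$ is comparable to $\varepsilon^\gamma$. Take $\mu=\eta$ and $\boldsymbol\xi=\boldsymbol\xi^+$, which lies in $\mathcal N_\varepsilon$ by Lemma 4.1.

Put $K=C_2^2/c_1$. Let $I^+$ be the interval with the same centre as $I$ and three times its length. Suppose that
$$g(x_1,\zeta)\ge K\eta\big(\zeta-\sin(x_1/\eta)\big)^2\qquad\text{for }x_1\in I^+. \tag{20}$$

Let $t\in[t_i,t_{i+1}]$. On $E_i$, Chebyshev's inequality bounds the conditional probability that the first coordinate of $X_t^{(1)}$ lies outside $I^+$ by $C\eta^2/|I|^2$. Jensen's inequality, the bound $|\tilde v|\le2$ and (16) therefore give
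$$\mathbb E\,G^{(1)}\ge K\eta\big(\mathcal R-C\eta^2/|I|\big).$$

Both weights in (13) are at least $1/4$. Using Proposition 4.3(b), we obtain
$$\begin{aligned}
\mathcal J^\xi(v)-2&\ge\eta\Big[\frac{c_1}2|I|-\frac{C_2}2\sqrt{|I|\mathcal R}+\frac K4\mathcal R\Big]-C\eta|I|\Big(\eta^{1/2}+\frac{\eta^2}{|I|^2}\Big)\\
&\ge\eta|I|\Big[\frac{c_1}4-C\eta^{1/2}-C\frac{\eta^2}{|I|^2}\Big].
\end{aligned}$$
The second line follows by minimizing over $\mathcal R\ge0$. So whenever $\eta/|I|$ is small enough,
$$\mathcal J^\xi(v)\ge\mathcal J^*+\frac{c_1}8\,\eta|I|. \tag{21}$$

For (a), take $I=[1/3,2/3]$ and $g=K\eta(\zeta-\sin(x_1/\eta))^2$. This function and its first partial derivatives are bounded by $4K$.

For (b), let $I_n$ be the middle fifth of $[\frac1{n+1},\frac1n]$. Let $\chi_n$ equal $1$ on $I_n^+$, vanish outside $[\frac1{n+1},\frac1n]$, and be linear in between. Put
$$g(x_1,\zeta)=K\sum_{n\ge1}2^{-n}\chi_n(x_1)\big(\zeta-\sin(2^nx_1)\big)^2 .$$
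At each point at most one $\chi_n$ is nonzero, so $\min_\zeta g=0$. The numbers $2^{-n}\operatorname{Lip}\chi_n=5n(n+1)2^{-n}$ are bounded, so $g$ is Lipschitz.

Condition (20) holds with $I=I_j$, whose length is $1/(5j(j+1))$. Since $j$ is comparable to $\log(1/\varepsilon)$, the ratio $\eta/|I|$ is small for small $\varepsilon$, and (21) proves the claim. ∎

### 5.4 Application: Wong–Zakai Noise

The piecewise linear approximation $W^n$ with mesh $1/n$ belongs to $\mathcal N_\varepsilon$ with $\varepsilon=C_\theta n^{-\theta}$, for every $\theta<\frac12-\alpha$ [13, Section 13.3]. Under (A1)–(A3), Theorem 5.1(a) gives
$$\sup_{v\in\mathfrak U_L}|\mathcal J^{W^n}(v)-\mathcal J(v)|\le C_\kappa\,n^\kappa\Big(\frac{L^2}n\Big)^{1/2-\alpha}$$
for every $\kappa>0$. Robustness thus holds for gains $n^r$ with any $r<1/2$, in every dimension and with multiplicative noise. We do not claim that this exponent is optimal for this particular noise.

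## 6 Conclusion

For the finite horizon cost under (A1)–(A3), the robustness theorem of [1] has two sharp worst-case exponents. The gain may grow like any power of $1/\varepsilon$ below $1/(1-2\alpha)$. The best excess cost that Lipschitz Markov policies can guarantee over the class of models has order $\varepsilon^{1/(2-2\alpha)}$. In particular, a guarantee linear in $\varepsilon$ is impossible for these policies, although the solution map is locally Lipschitz in the rough path for each fixed smooth policy.

Three questions remain open. We do not know whether the factor $\varepsilon^{-\kappa}$ in Theorem 5.1(a) can be removed. Theorem 5.3, unlike Theorem 5.2, does not cover controllers with memory. Finally, we have not treated the discounted cost, where the long-time growth of the flow enters.
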